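# Minimal Time-Delay of the Causal Jacobi Derivative Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal Jacobi estimator of an $n$th order derivative ($n\ge1$), with parameters $\alpha,\beta>-1$ and truncation order $q$, gains one order of convergence when it is evaluated at the smallest root of the next Jacobi polynomial. This choice causes a time-delay. We ask whether the delay is minimal, in the sense that every causal convolution estimator with a smaller delay has a larger variance for some stationary noise. For $q\le4$, the delay is minimal if and only if $\alpha\ge\beta$. It is minimal for every $q$ if and only if $\alpha\ge\beta$ and $\beta+n\le5/6$. If $\beta+n>5/6$ and $q$ is large, some estimator on the same window has zero delay and no larger variance for any stationary noise, although it need not keep the order of convergence. The proofs locate the zeros of the transfer function.

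## 1 Introduction

Differentiation by integration goes back to Lanczos [1] and is surveyed in [2,3]. Mboup, Join and Fliess [4] obtained causal estimators of this kind from truncated Jacobi series. They improved the accuracy by accepting a time-delay, given by the smallest root of the first neglected polynomial. Liu, Gibaru and Perruquetti extended the parameters to real values $\alpha,\beta>-1$, which can shorten the delay [5], and established the convergence rate [6].

These works tune the delay inside the Jacobi family. They leave open whether some other causal estimator could reject every stationary noise equally well with less delay. By a classical principle, this is impossible exactly when the estimator is *minimum phase*, that is, when its transfer function has no zero with positive real part.

The frequency response of the Jacobi estimators is studied in [7,8]. For $q=0$ the transfer function is a single Kummer function. Its zeros are located by Boussaada, Mazanti and Niculescu [9], who follow Hille [10] and Saff and Varga [11]. For $\alpha=\beta$ these zeros are imaginary, which is used to reject periodic interference [12]. For general $q$ the transfer function is a sum of $q+1$ Kummer functions. Certain sums of two Kummer functions are studied in [13], but we know of no earlier solution of the present problem for $q\ge1$.

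We show that, for $n\ge1$ and $q\le4$, the estimator evaluated at the smallest root is minimum phase exactly when $\alpha\ge\beta$. It is minimum phase for all $q$ exactly when, in addition, $\beta+n\le5/6$. This means $n=1$ and $\beta\le-1/6$, so only the negative parameters of [5,6] can have the property at every order. The threshold comes from frequencies near $2q/h$, where $h$ is the window length. There the response differs from a pure delay by an amount of order $q^{\beta+n-5/6}$.

Section 2 contains the definitions and the proofs, leading to Theorem 1. Section 3 applies the theorem to the parameters used in [6].

## 2 Time-Delay Analysis by Using the Zeros of the Transfer Function

Let $n\ge1$, $q\ge0$, $h>0$ and $\alpha,\beta>-1$. We write
$$a=\alpha+n,\quad b=\beta+n,\quad B=b+1,\quad N=q+1,\quad w(u)=(1-u)^au^b .$$
Let $R(u)={}_2F_1(-N,N+a+b+1;B;u)$ be the Jacobi polynomial of degree $N$ for $w$ on $[0,1]$, and let $\theta$ be its smallest root. The estimator of [6] evaluates at $\theta$ the Jacobi series of $f^{(n)}(x-h\,\cdot)$, truncated at order $q$. By the Christoffel–Darboux formula,
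$$D^{(n)}_{h,\alpha,\beta,q}f(x-\theta h)=\int_0^1g(u)f^{(n)}(x-hu)\,du,\qquad g(u)=\kappa\,\frac{w(u)R(u)}{\theta-u}.\tag{1}$$
Here $1/(\kappa|R'(\theta)|)$ is the Gauss quadrature weight at $\theta$, so [14, (15.3.1)] gives
$$\kappa\,\Gamma(B)=\theta(1-\theta)|R'(\theta)|\binom{N+b}{N}\frac{\Gamma(N+a+b+1)}{\Gamma(N+a+1)}.\tag{2}$$
We have $\int g=1$ and $\int ug=\theta$. Define
$$G(s)=\int_0^1g(u)e^{-su}du,\qquad H(s)=e^{\theta s}G(s).$$
These objects make sense for all $a,b\ge0$, and we will use this whole range.

If $p$ is a polynomial with $p(0)p(1)\ne0$, then, as $s\to\infty$ with $0\le\arg s\le\pi/2$,
$$\int_0^1wp\,e^{-su}du=c_0s^{-b-1}\big(1+O(1/s)\big)+c_1e^{-s}s^{-a-1}\big(1+O(1/s)\big),\tag{3}$$
where $c_0=\Gamma(b+1)p(0)$ and $|c_1|=\Gamma(a+1)|p(1)|$. This follows from Watson's lemma on the rays of direction $e^{-i\pi/4}$ starting at $0$ and $1$. It is locally uniform in $a$, $b$ and the coefficients of $p$.

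**Definition 1.** A *causal kernel* is a real function $\tilde g\in W^{n,1}(\mathbb R)$, vanishing for $u<0$, with $u\tilde g\in L^1$ and $\int\tilde g=1$. It estimates $f^{(n)}(x)$ from noisy data $f^\delta$ by
$$h^{-n}\int_0^\infty\tilde g^{(n)}(u)f^\delta(x-hu)\,du .$$
Its *time-delay* is $h\int u\tilde g=-h\tilde G'(0)$, where $\tilde G$ is the Laplace transform of $\tilde g$. It is *no noisier* than $g$ if $|\tilde G(i\omega)|\le|G(i\omega)|$ for all real $\omega$. The delay $\theta h$ is *minimal* if every causal kernel no noisier than $g$ has delay at least $\theta h$.

A stationary noise with spectral measure $\mu$ produces the variance $\int\omega^{2n}|\tilde G(ih\omega)|^2d\mu(\omega)$. Hence "no noisier" means exactly that the variance is no larger for any stationary noise. The first lemma is the classical minimum phase principle.

**Lemma 1.** *The delay $\theta h$ is minimal if and only if $G$ has no zero with $\Re s>0$. If $z$ is a non-real zero with $\Re z>0$, then some causal kernel supported in $[0,1]$ has $|\tilde G(i\omega)|=|G(i\omega)|$ for all $\omega$ and has delay $(\theta-4\Re(1/z))h$.*

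*Proof.* Suppose that there is no such zero. The function $G$ is entire and bounded on $\Re s\ge0$, and by (3) it decays like a power on the positive axis. It is therefore outer [15, Ch. II]. So $|\tilde G|\le|G|$ on the imaginary axis implies the same inequality for $s>0$. Letting $s\downarrow0$ gives $-\tilde G'(0)\ge\theta$.

If $G(z)=0$ and $\Re z>0$, then $G(s)/(s-z)$ is the transform of $\int_0^ue^{z(u-v)}g(v)\,dv$, which vanishes for $u\ge1$. For non-real $z$, take
$$\tilde G(s)=G(s)\,\frac{(z+s)(\bar z+s)}{(z-s)(\bar z-s)}.$$
For real $z$, use the single factor $(z+s)/(z-s)$, which reduces the delay by $2h/z$. ∎

We next collect some formulae for $N\ge2$. Put
$$\sigma=\theta(1-\theta),\quad\tau=1-2\theta,\quad\gamma=\tfrac12(a+b+2),\quad\lambda_j=(N-j)(N+j+a+b+1).$$
For $1\le j<N$ let $r_j=-R^{(j+1)}(\theta)/R^{(j)}(\theta)$, and let $r_j=0$ for $j\ge N$. Set
$$m_j=r_1\cdots r_j\ \ (m_0=1),\qquad y_j=\theta r_j,\qquad\omega_*=\sqrt{r_2r_3}.$$
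All roots of $R'$ are real and exceed $\theta$. By Newton's inequalities, $r_j/(N-j)$ is therefore positive and non-increasing for $1\le j<N$. The Jacobi differential equation and its derivatives give
$$\eta:=\sigma r_1=B-2\gamma\theta,\qquad\frac{\lambda_j}{r_j}=\sigma(r_1-r_{j+1})+j\tau\quad(1\le j<N).\tag{4}$$
In particular $0<\eta\le y_1\le B$. If $a\ge b$, then $\eta\le B\tau$, so $\tau>0$. Expanding $R(0)=1$ about $\theta$ gives
$$\frac1{\theta|R'(\theta)|}=\sum_{j=0}^{N-1}\frac{y_1\cdots y_j}{(j+1)!}.\tag{5}$$

We normalize the Kummer functions by
$$\Psi_{c,d}(s)=\frac{s^c}{\Gamma(c)}\int_0^1u^{c-1}(1-u)^{d-1}e^{-su}du=\frac{\Gamma(d)}{\Gamma(c)}\sum_{j\ge0}\frac{(-1)^j\Gamma(c+j)}{j!\,\Gamma(c+d+j)}\,s^{c+j}.$$
With $\Lambda=c(d-1)$ and $k=(d-c)/2$, the series shows that
$$\Psi_{c,d}'=\frac{\Lambda}{s^2}\Psi_{c+1,d-1},\qquad\Psi_{c,d}''+\Big(1+\frac{2k}s\Big)\Psi_{c,d}'=\frac{\Lambda}{s^2}\Psi_{c,d}.\tag{6}$$
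Write $\Psi_j=\Psi_{N+b+1-j,\,N+a+1+j}$. By (1) and the Rodrigues formula,
$$H(0)=1,\qquad H'(s)=\kappa e^{\theta s}\Phi(s),\qquad\Phi(s):=\int_0^1wR\,e^{-su}du=\Gamma(B)s^{-B}\Psi_0(s).\tag{7}$$

The function $\mathcal M=s^ke^{s/2}\Psi_{c,d}$ solves the Whittaker equation
$$\mathcal M''=V\mathcal M,\qquad V=\frac14+\frac ks+\frac{\Lambda+k(k-1)}{s^2}.$$
As in Hille's method [10,9], put $\mathcal F_Z(\omega)=\Re(\bar ZZ')(i\omega)$ for an analytic function $Z$. Then $\mathcal F_Z'=-\Im(\bar ZZ'')(i\omega)$. If $d\ge c\ge1$, we have $\mathcal F_{\mathcal M}(0^+)=0$ and $\mathcal F_{\mathcal M}'=k|\mathcal M|^2/\omega\ge0$. Thus, for $s=i\omega$ with $\omega>0$,
$$\mathcal F_{\mathcal M}\ge0,\qquad\text{that is,}\qquad\Re\big(\overline{\Psi_{c,d}}\,\Psi_{c,d}'\big)\ge-\tfrac12|\Psi_{c,d}|^2.\tag{8}$$

To exclude zeros at high frequencies, we write $H$ as the Wronskian of $\mathcal M$ and a function of Lommel type for which $\mathcal F$ has the opposite sign.

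**Lemma 2.** *If $a\ge b\ge0$ and $N\ge2$, then $H(i\omega)\ne0$ for $\omega>\omega_*$.*

*Proof.* Take $\mathcal M=s^\gamma e^{s/2}\Phi=\Gamma(B)s^ke^{s/2}\Psi_0$, where $k=(a-b)/2$. Let
$$\chi=s^{-\gamma}e^{-\tau s/2},\qquad U=\sum_{j=0}^{N-1}m_js^{-j},\qquad\mathcal S=\chi U.$$
Comparing coefficients, with (4) and $\lambda_1-\lambda_j=(j-1)(j+2\gamma)$, we find
$$U''-\Big(\tau+\frac{2\gamma}s\Big)U'+\Big(-\sigma+\frac\eta s-\frac{\lambda_1}{s^2}\Big)U=-\sigma.$$
The coefficients of $U'$ and $U$ are $2\chi'/\chi$ and $\chi''/\chi-V$. Hence $\mathcal S''=V\mathcal S-\sigma\chi$, and
$$(\mathcal S\mathcal M'-\mathcal S'\mathcal M)'=\sigma\chi\mathcal M=\frac\sigma\kappa H'.$$
The Wronskian is $e^{\theta s}$ times a combination of $\Phi$ and $\Phi'$ whose coefficients are bounded at infinity. By the Riemann–Lebesgue lemma, both the Wronskian and $H$ vanish at $i\infty$. Therefore
$$\mathcal S\mathcal M'-\mathcal S'\mathcal M=\frac\sigma\kappa H.$$

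For $\omega>\omega_*$,
$$\mathcal F_{\mathcal S}'=\frac k\omega|\mathcal S|^2+\sigma\omega^{-2\gamma}\Big(\frac{m_1}\omega-\frac{m_3}{\omega^3}+\frac{m_5}{\omega^5}-\cdots\Big)>0,$$
since successive terms have ratios of modulus $r_{2j}r_{2j+1}/\omega^2<1$. As $\mathcal F_{\mathcal S}(\infty)=0$, we get $\mathcal F_{\mathcal S}(\omega)<0$.

If $H(i\omega)=0$, then at $i\omega$ the vector $(\mathcal S,\mathcal S')$ is a multiple of the nonzero vector $(\mathcal M,\mathcal M')$. By (8) this gives $\mathcal F_{\mathcal S}(\omega)\ge0$, a contradiction. ∎

For $N=2,3$ we have $\omega_*=0$, so Lemma 2 covers all frequencies. The next two degrees need only a direct estimate.

**Lemma 3.** *If $a\ge b\ge0$ and $N\in\{4,5\}$, then $|H(i\omega)-1|<1$ for $0\le\omega\le\omega_*$.*

*Proof.* We have $|\Psi_{c,d}(i\omega)|\le\omega^c\,\Gamma(d)/\Gamma(c+d)$ and
$$m_{N-1}|R'(\theta)|=|R^{(N)}|=(N+a+b+1)_N\Big/\binom{N+b}N.$$
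Thus (2) and (7) give
$$|H(i\omega)-1|\le\frac{\sigma\,\omega_*^{N+1}}{(N+1)(2N+a+b+1)\,m_{N-1}}.\tag{9}$$
By (4) and Newton's inequalities, $\sigma r_2r_3\le\lambda_2r_3/(r_1-r_3)\le\lambda_2(N-3)/2$.

If $N=4$, then $\omega_*^5/m_3\le r_2r_3$. So the right side of (9) is at most $(a+b+7)/(5(a+b+9))$.

If $N=5$, then $\omega_*^6/m_4=r_2r_3\,(r_2/r_1)(r_3/r_4)$. Here $r_2/r_1\le3/4$ and $r_4\le r_1/4$, so
$$\frac{r_3}{r_4}=\frac{\lambda_3}{\lambda_4}\cdot\frac{\sigma r_1+4\tau}{\sigma(r_1-r_4)+3\tau}\le2\cdot\frac43.$$
The right side of (9) is then at most $(a+b+8)/(a+b+11)$. ∎

For higher degrees we need a bound on Kummer functions that is uniform in both parameters.

**Lemma 4.** *Let $c\ge5$, $d\ge c+2$ and $\Lambda=c(d-1)$. Then*
$$|\Psi_{c,d}(i\omega)|\le\frac{\sqrt5}2\Big(\frac\Lambda\omega\Big)^{1/6}\qquad(0<\omega\le\Lambda/3).$$

*Proof.* Write $\Psi=\Psi_{c,d}$, $\hat\Psi=\Psi_{c+1,d-1}$, $\psi(\omega)=\Psi(i\omega)$ and $F=|\psi|^2$. We prove two bounds on $F$ and then combine them.

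By (6), $\Psi=\hat\Psi'+(1+(2k-2)/s)\hat\Psi$. Applying (8) to $\hat\Psi$ gives $\Re(\overline{\hat\Psi}\Psi)\ge\frac12|\hat\Psi|^2$ on the positive imaginary axis. Hence $|\hat\Psi|\le2|\Psi|$ there, and $|\psi'|\le2\Lambda|\psi|/\omega^2$.

Also $\psi''+(i+2k/\omega)\psi'=\Lambda\psi/\omega^2$, so
$$\big(F-\omega^2|\psi'|^2/\Lambda\big)'=(4k-2)\,\omega|\psi'|^2/\Lambda\ge0.$$
By (3) and the bound on $\psi'$, the differentiated quantity tends to $1$ at infinity. It follows that
$$F\le1+4\Lambda F/\omega^2.\tag{10}$$

The second bound, with $\nu=c+\frac12$, is
$$F^2\le1+0.512\,\nu^{2/3}\qquad(\omega>0).\tag{11}$$
For $d>c+2$, the series shows that $\Psi_{c,d}(s)$ is the average of $\Psi_{c,c+2}(ts)$ over the Beta$(c+2,d-c-2)$ distribution of $t$. So we may assume $d=c+2$.

Put $X=\omega/2$ and $Y(X)=\sqrt{\pi X/2}\,J_\nu(X)$. Poisson's integral gives $\hat\Psi(i\omega)=2i^{c+1}e^{-iX}Y$. Since $\Psi=\hat\Psi'+\hat\Psi$, we get
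$$F=Y^2+Y'^2,\qquad\frac{dF}{dX}=\frac{2\Lambda}{X^2}YY'.$$
The limits of $F$ at $0$ and $\infty$ are $0$ and $1$, and the positive zeros of $Y$ are strict local minima of $F$. Hence $\sup F\le\max(1,\sup Y^2)$. We use two published inequalities:
$$(X^2-\nu^2)^{1/2}J_\nu(X)^2\le2/\pi\quad(X\ge\nu\ge\tfrac12),\qquad|J_\nu(X)|\le0.6749\,\nu^{-1/3}\quad(\nu,X>0).$$
The first is in [16, §13.74], and the second is due to Landau [17]. They yield
$$Y^4=Y^4\Big(1-\frac{\nu^2}{X^2}\Big)+\frac{\pi^2}4\nu^2J_\nu^4\le1+0.512\,\nu^{2/3},$$
which proves (11).

Now let $d\ge c+2$ be arbitrary, and suppose that $F>\frac54(\Lambda/\omega)^{1/3}$ for some $\omega\le\Lambda/3$. Then $F>9/5$, so
$$(F^2-1)^3\Big(1-\frac1F\Big)>\Big(\frac54\Big)^6\Big(\frac{56}{81}\Big)^3\frac49\,\frac{\Lambda^2}{\omega^2}>0.56\,\frac{\Lambda^2}{\omega^2}.$$
But $\nu^2\le\frac{121}{120}\Lambda$, so (10) and (11) bound the left side by $0.55\,\Lambda^2/\omega^2$. This is a contradiction. ∎

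**Lemma 5.** *Let $N\ge6$, $0\le b\le5/6$, $a\ge b$ and $\Lambda_2=(N+b-1)(N+a+2)$. Then*
$$0.7B\le y_1\le B,\quad y_2\le\tfrac23y_1,\quad y_3\le\tfrac12y_1,\quad\omega_*\le\frac{\Lambda_2}3,\quad\frac{\theta\omega_*^2}{\Lambda_2}\le\frac{12\,y_1y_2}{43\,B}.$$

*Proof.* Put $\rho_j=r_j/r_1$. By (4), $\lambda_j/r_1=\rho_j\big(\eta(1-\rho_{j+1})+j\tau\big)$. This gives $\lambda_2/r_1\le\eta/2+\tau$: use $j=2$ if $\rho_2\le\frac12$, and otherwise use $j=1$ and $\lambda_2\le\lambda_1$. Since $\lambda_j$ decreases,
$$\rho_j\le\frac{\eta/2+\tau}{\eta(1-\rho_{j+1})+j\tau}\qquad(2\le j<N).$$
As $\eta\le2\tau$, we obtain in turn $\rho_5\le\frac12$, $\rho_4\le\frac25$, $\rho_3\le\frac12$ and $\rho_2\le\frac23$.

Since $\lambda_2\ge8\gamma$,
$$4(B-y_1)\le8\gamma\theta\le\theta\lambda_2\le y_1(y_1/2+1).$$
Thus $y_1(y_1+10)\ge8B$. Because $0.7(10+0.7B)<8$, this forces $y_1\ge0.7B$.

Next, $\Lambda_2-\lambda_j=(j+b-1)(a+j+2)$. For $j=2$, using (4), $y_2\le\frac23B$ and $\gamma\le a+1$, we get
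$$\Lambda_2/r_2\ge\eta/2+2\tau+\tfrac32(a+4)\theta\ge B/2+2\ge\tfrac52.$$
For $j=3$, put $\ell=2(B+1)/y_1\ge3$ and note that $(a+5)\theta\ge B-\eta+2\theta$. Then
$$\Lambda_2/r_3\ge\tfrac35\eta+3\tau+\ell(a+5)\theta\ge3+\tfrac35y_1+\ell(B-y_1)=:K.$$
We have $K\ge18/5$, so $\omega_*\le\Lambda_2/3$. With $t=y_1/B$,
$$y_1K/B=3t+\tfrac35Bt^2+2(B+1)(1-t)\ge4-t+\tfrac35t^2\ge\tfrac{43}{12}.$$
The last assertion follows from $\theta\omega_*^2/\Lambda_2\le y_2/K$. ∎

**Lemma 6.** *Under the assumptions of Lemma 5, $|H(i\omega)-1|<1$ for $0\le\omega\le\omega_*$.*

*Proof.* Let $\Lambda_1=(N+b)(N+a+1)\ge\Lambda_2$ and $A(z)=z^{1-b}e^{\theta z}$. By (6), $\Psi_j'=\Lambda_jz^{-2}\Psi_{j-1}$ for $j=1,2$. Two integrations by parts in (7) give
$$H(s)-1=\frac{\kappa\Gamma(B)}{\Lambda_1}\Big[A\Psi_1-\frac{s^2A'\Psi_2}{\Lambda_2}+\frac1{\Lambda_2}\int_0^s(z^2A')'\,\Psi_2\,dz\Big].$$
Put $\varepsilon=\frac56-b$, $\xi=\omega/\Lambda_2\le\frac13$ and $y=\theta\omega$. By Lemma 4, both $|\Psi_1(iv)|$ and $|\Psi_2(iv)|$ are at most $\frac{\sqrt5}2(\Lambda_1/v)^{1/6}$ for $0<v\le\omega$. Hence
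$$|H(i\omega)-1|\le\tfrac{\sqrt5}2\,3^{-\varepsilon}\,\kappa\Gamma(B)\Lambda_1^{-b}\,T,\tag{12}$$
where
$$T=1+\xi(1-b+y)+\xi\int_0^1t^\varepsilon\big|(1-b)(2-b)+i(4-2b)yt-y^2t^2\big|\,dt.$$

We first bound $T$. Since $y^2\le B^2/3$ and $4-2b\ge7/3$, the modulus is at most $(1-b)(2-b)+yt(4-2b+t^2/4)$. Also $\frac{2-b}{1+\varepsilon}\le\frac76$ and $\frac{4-2b}{2+\varepsilon}\le\frac76+\frac5{12}\varepsilon$. Therefore
$$T\le1+\tfrac{13}{18}\big(\varepsilon+\tfrac16\big)+\xi y\big(\tfrac{13}6+\tfrac1{16}+\tfrac5{12}\varepsilon\big)\le(1+0.19\varepsilon)\,(1.125+0.51\varepsilon+2.23\,\xi y).$$

We next bound the other factors in (12). For $0\le b\le1$ and $z>0$, Wendel's inequality [18] states that $\Gamma(z+b)/\Gamma(z)\le z^b$. By Bernoulli's inequality, $\binom{N+b}N(N+b)^{-b}$ is non-increasing in $N$. So (2), (5) and (12) give
$$|H(i\omega)-1|\le\frac{C(b)\,T}{1+y_1/2+y_1y_2/6},\qquad C(b)=\frac{\sqrt5}2\,3^{b-5/6}\binom{6+b}6(6+b)^{-b}.\tag{13}$$
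The derivative
$$\frac d{db}\log\frac{C(b)}B=\log3+\sum_{j=2}^6\frac1{j+b}-\log(6+b)-\frac b{6+b}$$
is decreasing, and equals $0.193\ldots$ at $b=\frac56$. Moreover $C(\frac56)=1.2009\ldots<0.656\cdot\frac{11}6$. Thus $C(b)\le0.656B/(1+0.19\varepsilon)$. Using $\varepsilon=\frac{11}6-B$ and the last bound of Lemma 5, we obtain
$$C(b)\,T\le1.352B-0.334B^2+0.409\,y_1y_2.$$
Since $y_2\le\frac23y_1$, the denominator in (13) exceeds the numerator by at least
$$1+\tfrac12y_1-0.162\,y_1^2-1.352B+0.334B^2.$$
This expression is concave in $y_1$. At $y_1=0.7B$ and $y_1=B$ it is at least, respectively,
$$1-1.002B+0.254B^2\qquad\text{and}\qquad1-0.852B+0.172B^2.$$
Both polynomials decrease on $[1,\frac{11}6]$ and exceed $0.016$ at $\frac{11}6$. ∎

We can now pass from the imaginary axis to the half-plane.

**Proposition 1.** *Let $a\ge b\ge0$ and $N\ge2$. If $N\le5$ or $b\le5/6$, then $G$ has no zero with $\Re s\ge0$.*

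*Proof.* Fix $N$. The allowed pairs $(a,b)$ form a connected set. On this set, Lemmas 2, 3 and 6 and the symmetry $G(\bar s)=\overline{G(s)}$ exclude imaginary zeros.

Formula (3) excludes large zeros in $\Re s\ge0$, locally uniformly on the set. Indeed, the ratio of its second term to its first has modulus at most $|c_1/c_0|\,|s|^{b-a}(1+O(1/|s|))$. This tends to $0$ if $a>b$. If $a=b$, then $|c_1/c_0|=\theta/(1-\theta)<1$, and this inequality persists nearby. By the argument principle, the number of zeros with $\Re s>0$ is finite and constant on the set.

It remains to compute this number for $b=0$ and large $a$. As $a\to\infty$, $R(v/a)$ tends to the Laguerre polynomial $L_N(v)$. Let $v_1$ be the smallest root of $L_N$, and put $g_a(v)=g(v/a)/g(0)$, extended by zero for $v>a$. By dominated convergence and the Christoffel–Darboux formula, $g_a$ converges in $W^{1,1}(0,\infty)$ to a nonzero multiple of $e^{-v}\sum_{j<N}L_j(v_1)L_j(v)$. Consequently
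$$(1+s)\int_0^\infty g_ae^{-sv}dv=1+\int_0^\infty(g_a+g_a')e^{-sv}dv$$
converges, uniformly on $\Re s\ge0$, to a nonzero multiple of $\sum_{j<N}L_j(v_1)\zeta^j$, where $\zeta=s/(1+s)$.

We have $j(L_j-L_{j-1})(v_1)=v_1L_j'(v_1)<0$ for $1\le j\le N$, and $L_N(v_1)=0$. So the coefficients are positive and strictly decreasing. By the Eneström–Kakeya theorem, this polynomial has no zero in $|\zeta|\le1$. Hence $G$ has no zero in $\Re s\ge0$ for large $a$. ∎

The next proposition shows that neither $a\ge b$ nor the constant $5/6$ can be improved.

**Proposition 2.** *Fix $a,b>0$.*

*(i) If $a<b$, then for every $N\ge1$ the function $G$ has infinitely many zeros with $\Re s>0$.*

*(ii) If $b>5/6$, then for all large $N$ the function $G$ has a zero*
$$z_N=2iN+\big(2b-\tfrac53\big)\log N+O(1),$$
*while $\theta=O(N^{-2})$.*

*Proof.* (i) Put $s=2\pi ij+(b-a)\log j+\zeta$ and let the integer $j$ tend to infinity. By (3), $s^{b+1}G(s)$ tends to $c_0+c_1(2\pi i)^{b-a}e^{-\zeta}$, locally uniformly in $\zeta$. This limit has zeros, so Hurwitz's theorem applies.

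(ii) By (4), $\theta\lambda_1\le B(B+1)$, so $\theta=O(N^{-2})$. The sum (5) lies between $1$ and $e^B$, so (2) gives $\kappa\asymp N^{2b}$.

Let $s=2iN+\zeta$ with $|\zeta|\le2b\log N$. All the estimates below are uniform in $\zeta$. Let $\mathcal C$ consist of the segments from $0$ to $u_*=(1-i)/2$ and from $u_*$ to $1$. Integrating (7) and moving the path of $u$ to $\mathcal C$, we obtain
$$H(s)-1=\frac{\kappa s^{N+1}e^{\theta s}}{(B)_N}\int_{\mathcal C}w(u)\,e^{N\phi(u)-\zeta u}\int_0^1E(t)\,dt\,du,\tag{14}$$
where
$$\phi(u)=\log u+\log(1-u)-2iu,\qquad E(t)=t^Ne^{N(1-t)v},\qquad v=\frac{s(u-\theta)}N=2iu+O\Big(\frac{\log N}N\Big).$$

On $\mathcal C$ we have $\Re(2iu)\le1$ and $|1-2iut|\ge1/\sqrt2$ for $0\le t\le1$. Thus
$$|E(t)|\le\exp\big(-N(1-t)^2/2+(1-t)\,O(\log N)\big),$$
and $\int_0^1|E|=O(N^{-1/2})$. Since $tE'=N(1-vt)E$, an integration by parts gives, uniformly on $\mathcal C$,
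$$N\int_0^1E\,dt=\frac1{1-v}-\int_0^1\frac{E\,dt}{(1-vt)^2}=\frac1{1-2iu}+o(1).$$

The point $u_*$ is a double saddle: $\phi'(u_*)=\phi''(u_*)=0$ and $\phi'''(u_*)=8i$. Moreover
$$\frac d{dt}\Re\phi(tu_*)=\frac{(1-t)^2(2-t)}{t(2-2t+t^2)}\ge(1-t)^2\qquad(0<t\le1),$$
and $\Re\phi$ is invariant under $u\mapsto1-\bar u$. Hence $\Re(\phi(u)-\phi(u_*))\le-|u-u_*|^3/3$ on $\mathcal C$.

Substitute $u=u_*+N^{-1/3}z$. By dominated convergence, the double integral in (14) equals
$$N^{-4/3}e^{N\phi(u_*)-\zeta u_*}\Big(i\,w(u_*)\int_{\infty e^{3i\pi/4}}^{\infty e^{i\pi/4}}e^{4iz^3/3}dz+o(1)\Big).$$
The last integral is $2\pi\,4^{-1/3}\mathrm{Ai}(0)\ne0$. Also $s^{N+1}e^{\theta s}\sim(2iN)^{N+1}e^{-i\zeta/2}$ and $|e^{\phi(u_*)}|=1/(2e)$. Stirling's formula now yields
$$H(2iN+\zeta)=1+A_Ne^{-\zeta/2}\big(1+o(1)\big),\qquad|A_N|\asymp N^{b-5/6},$$
with $A_N$ independent of $\zeta$.

Let $\zeta_N=2\log(-A_N)$, with the principal logarithm. Then $H(2iN+\zeta_N+z)$ tends to $1-e^{-z/2}$ uniformly for $|z|\le1$. Hurwitz's theorem provides $z_N$. ∎

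**Theorem 1.** *Let $n\ge1$ and $\alpha,\beta>-1$, and consider the causal Jacobi estimator (1) evaluated at the smallest root $\theta$.*

1. *For each $q\le4$, its time-delay is minimal if and only if $\alpha\ge\beta$.*
2. *Its time-delay is minimal for every $q$ if and only if $\alpha\ge\beta$ and $\beta+n\le5/6$. Otherwise it is minimal for only finitely many $q$.*
3. *If $\beta+n>5/6$, then for all large $q$ there is a causal kernel supported in $[0,1]$ that is no noisier than $g$ and has zero time-delay.*

*Proof.* For $q=0$ we have $G(s)={}_1F_1(b+1;a+b+2;-s)$. By [9, Corollary 1], for real $c$ and $d\ge2$, the zeros of ${}_1F_1(c;d;\cdot)$ are imaginary if $d=2c$ and have positive real part if $d>2c$. So $G$ has no zero with $\Re s>0$ when $a\ge b$. Parts 1 and 2 now follow from Lemma 1 and Propositions 1 and 2.

For part 3, Proposition 2 gives
$$4\Re(1/z_N)\sim\big(2b-\tfrac53\big)\frac{\log N}{N^2},$$
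which exceeds $\theta$ for large $N$. The kernel provided by Lemma 1 then has negative delay. A suitable convex combination of this kernel and $g$ has zero delay, and it is no noisier than $g$ by the triangle inequality. ∎

Definition 1 imposes no higher moment conditions on the competing kernels. When the delay is minimal, it therefore cannot be reduced even by giving up the convergence rate. When it is not minimal, the kernels constructed above need not keep the $O(h^{q+2})$ bias proved in [6]. For $\alpha\ge\beta$ and $\beta+n>5/6$, we have not determined the first order $q\ge5$ at which minimality fails.

## 3 Examples

The experiments of [6] compare two estimators of the first derivative. One has $\alpha=\beta=0$, $q=1$ and $h=0.4$. Here $R(u)=1-5u+5u^2$ and $\theta=(5-\sqrt5)/10$, so the delay is about $0.11$. By Theorem 1, every causal kernel with a shorter delay has a larger variance for some stationary noise. By Proposition 1, $G$ also has no imaginary zero. The exact rejection of a sinusoid, available for $q=0$ [12], is thus lost.

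For these same parameters $\beta+n=1$, so minimality fails for large $q$. Zeros appear with real part $\frac13\log q+O(1)$, and the whole delay can be removed. Part 3 of Theorem 1 applies in the same way to all the non-negative integer parameters of [4], and to all parameters when $n\ge2$.

The other estimator of [6] has $\alpha=1$ and $\beta=-0.25$. Since $\beta+n=3/4<5/6$, these parameters give a minimal delay at every truncation order. For $q=0$ this delay is $7h/19$. This statement concerns the exact integral. The delay compensation observed in [6] is attributed there to the quadrature error on a particular class of signals.
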